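# A Smoothness Threshold for Optimal Piecewise Linear Interpolations of Random and Typical Saddle Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N(F,\varepsilon)$ be the least number of triangles needed to interpolate a $C^2$ function $F$ over a box with maximum error $\varepsilon$. The optimal triangles for $xy$ and $x^2+y^2$ predict that $\varepsilon N(F,\varepsilon)$ tends to a curvature integral $M(F)$. This value is known to be optimal among triangulations of mesh size $O(\sqrt\varepsilon)$. We show that the prediction fails without this restriction, and that for random and for typical functions the threshold lies at three derivatives.

For stationary Gaussian fields of Matérn type with smoothness $\nu\ge3$, the prediction holds almost surely. For $2<\nu<3$, almost every sample whose Hessian is indefinite somewhere satisfies $\limsup\varepsilon N(F,\varepsilon)<M(F)$. For a Baire-typical function in $C^2$, or in a little Hölder space $C^{2,\alpha}$ with $\alpha<1$, the limit does not exist if the Hessian is indefinite somewhere. A typical $C^3$ function obeys the prediction, although exceptions occur even in $C^\infty$. All failures come from one explicit construction: adding a periodic function of $x$ to $xy$ allows a tiling by triangles of area $4.496\,\varepsilon$ instead of $2\sqrt5\,\varepsilon\approx4.472\,\varepsilon$.

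**Keywords** Piecewise linear interpolation · Triangulations · Saddle surfaces · Gaussian fields · Baire category

**Mathematics Subject Classification** 41A05 · 41A44 · 41A60 · 65D05 · 60G60

## 1 Introduction

Let $F$ be a $C^2$ function on a box $D\subset\mathbb R^2$. Each triangulation of $D$ determines a piecewise linear (pwl.) interpolation of $F$. We write $N(F,\varepsilon)$ for the least number of triangles for which the maximum error is at most $\varepsilon$. For $F=xy$, a triangle with error at most $\varepsilon$ has area at most $2\sqrt5\,\varepsilon$. Bärmann, Burlacu, Hager and Kutzer [3] derive their approximation guarantees from this bound.

Since every $C^2$ function is locally almost quadratic, one expects the same constant to govern all saddle functions. For a symmetric $2\times2$ matrix $H$, put

$$
\kappa(H):=\begin{cases}\dfrac{2}{3\sqrt3}\sqrt{\det H},&\det H\ge0,\\[2mm]\dfrac1{2\sqrt5}\sqrt{-\det H},&\det H<0,\end{cases}
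\qquad M(F):=\int_D\kappa(\nabla^2F).
$$

The expected statement is the *curvature formula*

$$
\lim_{\varepsilon\to0}\varepsilon N(F,\varepsilon)=M(F).\tag{1}
$$

The upper bound in (1) always holds. The lower bound meets a difficulty that is specific to saddles. The maps $(x,y)\mapsto(sx,y/s)$ preserve $xy$, so triangles can be made arbitrarily long at no cost. On a long triangle, $F$ need not agree with a quadratic polynomial up to $o(\varepsilon)$.

**Contribution.** We show that long triangles can exploit this discrepancy. Call a point *hyperbolic* if $\det\nabla^2F<0$ there.

1. Let $F$ be a smooth function plus a stationary Gaussian field of Matérn type with smoothness $\nu>2$. If $\nu\ge3$, then (1) holds almost surely. If $\nu<3$, then almost every sample with a hyperbolic point beats (1) by a constant factor at *all* small accuracies (Theorem 3.11). This covers the widely used Matérn kernel with $\nu=5/2$.
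2. For a typical function in $C^2$, or in a little Hölder space $C^{2,\alpha}$ with $\alpha<1$, the limit in (1) does not exist if there is a hyperbolic point. For a typical $C^3$ function, (1) holds (Theorem 3.12).
3. Smoothness alone does not imply (1). The limit can fail to exist for $C^\infty$ functions that are arbitrarily close to $xy$ and whose graphs contain no line segment (Theorem 3.13).

The gain in our construction is about half a percent. Its significance is that the Hessian does not determine the asymptotic constant through a curvature formula, even for functions that are in no way exceptional.

**Literature Review.** Formulas like (1) go back to Fejes Tóth [8]. For convex bodies with $C^2$ boundary and positive curvature, the analogous statement was proved by Gruber [9]. The optimal triangles for quadratic functions are described by Pottmann et al. [13]. They serve as a local model for general surfaces there and in Atariah, Rote and Wintraecken [1]. The papers [1, 6] improve the constant for $xy$ by giving up interpolation. We keep exact interpolation throughout.

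Babenko, Babenko, Ligun and Shumeiko [2] studied the exact asymptotics for $C^2$ functions. The closest result to ours is that of Mirebeau [12, Theorem 1.2]. It gives the sharp lower bound for every $C^2$ function, provided that triangulations with $N$ triangles have mesh size $O(N^{-1/2})$. Our results show that this hypothesis cannot be removed, and that its exponent cannot be relaxed. The patching argument in Proposition 3.3 follows [2, 12]. Baire category was used by Gruber and Kenderov [10] to exhibit irregular approximation of convex bodies. In that setting the irregularity disappears for positively curved $C^2$ bodies.

**Structure.** Section 2 fixes the notation and provides a tool for joining triangulations. Section 3.1 contains the basic construction, and Sects. 3.2 and 3.3 give deterministic upper and lower bounds. We apply these to Gaussian fields in Sect. 3.4 and to typical functions in Sect. 3.5. Section 4 lists open questions.

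## 2 Piecewise Linear Interpolations and Dissections

We write $A(P)$ for the area of $P$, $U:=[0,1]^2$ for the unit box, and $B_R$ for the closed disc of radius $R$ about the origin. For a symmetric matrix $H$, let $q_H(z):=\frac12z^\top Hz$. A point is *elliptic* if $\det\nabla^2F>0$ there. We split $M=M^++M^-$ into the integrals over the elliptic and the hyperbolic points.

**Definition 2.1** A *dissection* of a polygon $P$ is a finite set of triangles with disjoint interiors and union $P$. It is a *triangulation* if any two triangles are disjoint or meet in a common face. For a triangle $T$, let $I_TF$ be the affine function that agrees with $F$ at the vertices, and put

$$e(F,T):=\max_T|F-I_TF|.$$

An *$\varepsilon$-triangulation* is one in which $e(F,T)\le\varepsilon$ for all triangles.

The error is a seminorm in $F$. It vanishes on affine functions and is invariant under affine changes of variables. Moreover,

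$$
e(F,T)\le2\max_T|F|,\qquad e(F,T)\le\operatorname{diam}(T)^2\max_T\|\nabla^2F\|.\tag{2}
$$

**Lemma 2.2** (Optimal triangles) [13], [1, Sects. 2 and 3] *If $\det H\ne0$, the largest area of a triangle with $e(q_H,T)\le\varepsilon$ is $\varepsilon/\kappa(H)$. If $\det H<0$, then $e(q_H,T)$ is the maximum of $|q_H(v)|/4$ over the three edge vectors $v$ of $T$.*

Joining triangulations creates hanging nodes. We remove them by connecting them to the centroid, much as the crossing swords scheme [3] connects the corners of a rectangle to its center.

**Definition 2.3** A triangle $T$ is *$\varepsilon$-safe* for $F$ if the error is at most $\varepsilon$ on $T$ and on every triangle spanned by the centroid of $T$ and a subsegment of an edge of $T$. A dissection is $\varepsilon$-safe if all its triangles are. An edge of a triangle is *free* if it is not an edge of another triangle of the dissection. The *cost* of a dissection is the number of triangles plus six times the number of free edges.

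The cost is subadditive when dissections of non-overlapping polygons are united.

**Lemma 2.4**

*(a) The cost of an $\varepsilon$-safe dissection of $D$ is at least $N(F,\varepsilon)$.*

*(b) If $e(q_H,T)\le\varepsilon$, then $T$ is $\varepsilon$-safe for $q_H$. If also $\det H<0$, the interpolation error on each segment from the centroid to a point of $T$ is at most $2\varepsilon/3$.*

**Proof** (a) A hanging node is a vertex that lies in the relative interior of an edge of some triangle. This triangle is unique, and the node is an endpoint of a free edge. Replace each triangle carrying $j\ge1$ hanging nodes by the $j+3$ triangles that join its centroid to its subdivided boundary. This gives an $\varepsilon$-triangulation. It adds at most three triangles per hanging node, hence at most six per free edge.

(b) If $\det H\ge0$, then $q_H$ is convex or concave, so subtriangles do not have a larger error. Let $\det H<0$. Let $T$ have vertices $v_i$ and centroid $m$, and let $z\in T$ have barycentric coordinates $\mu_i+\frac13$. Since $\sum\mu_i=0$, we have

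$$
q_H(z-m)=-\sum_{i<j}\mu_i\mu_j\,q_H(v_i-v_j),\qquad\sum_{i<j}|\mu_i\mu_j|\le\sum_i\mu_i^2\le\tfrac23 .
$$

Both claims now follow from Lemma 2.2. $\square$

## 3 Triangulations for the Interpolation of Saddle Functions

We treat the following question.

**Problem 1** *For which $F\in C^2(D)$ does the curvature formula (1) hold?*

### 3.1 Beating the Optimal Triangles for $xy$

We place all vertices on vertical lines with integer abscissas and use edges of widths $3$, $5$ and $8$. The error of $xy$ then peaks at a half-integer on the edges of width $5$, and at an integer on those of width $8$. These two peaks have opposite signs. A periodic function of $x$ can reduce the first without increasing the second.

Let $a:=0.1627$ and $b:=0.0621$, and put

$$
v_5:=(5,-5a),\qquad v_8:=(8,8b),\qquad v_3:=v_8-v_5=(3,\,5a+8b).
$$

Let $\mathcal T_*$ be the triangulation of the plane by the translates of $\pm\operatorname{conv}\{0,v_5,v_8\}$ under $\mathbb Zv_5+\mathbb Zv_8$. Each triangle has area $20(a+b)=4.496$. The errors of $xy$ on the three edges are

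$$
E_3=0.982725,\qquad E_5=1.016875,\qquad E_8=0.9936 .
$$

With $u(x):=\operatorname{dist}(x,\mathbb Z+\frac12)$, define

$$
G(x):=\max\{0,\;E_5-1-a\,u(x)^2\},\qquad F_*(x,y):=xy-G(x).
$$

**Proposition 3.1** *Every triangle of $\mathcal T_*$ is $1$-safe for $F_*$.*

**Proof** We have $0\le G\le0.016875$. Since $a/9>0.016875$, the function $G$ vanishes within distance $1/6$ of the integers, and in particular at all vertices. As $F_*$ is affine on vertical lines, its error on any triangle is attained on an edge.

Consider an edge with vector $v_m$ and slope $s$. After an integer shift, it lies over $0\le x\le m$. Along it, the interpolant minus $F_*$ equals

$$E(x)=s\,x(m-x)+G(x).$$

**Case $m=3$:** We have $0\le E\le E_3+0.016875=0.9996$.

**Case $m=5$:** Here

$$a\,x(5-x)=E_5-a(x-\tfrac52)^2\le E_5-au^2\le1+G,$$

so $E\ge-1$. Where $G>0$, we have $x(5-x)\ge29/36$ and hence $a\,x(5-x)>G$. Thus $-1\le E\le0$.

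**Case $m=8$:** Here $0\le b\,x(8-x)\le E_8-b(\frac12-u)^2$. Where $G=0$, this gives $E<1$. Elsewhere,

$$
E\le E_8+E_5-1-au^2-b(\tfrac12-u)^2\le1.010475-\frac{ab}{4(a+b)}<1.010475-0.0112<1 .
$$

On each edge, $E$ therefore takes its values in $[0,1]$ or in $[-1,0]$. The error function on a subsegment is $E$ minus a linear interpolant of $E$, so its absolute value is at most $1$. On a segment starting at the centroid, Lemma 2.4(b) and (2) bound the error by $\frac23E_5+2\max G<1$. $\square$

The next lemma gives a version on the unit box that is stable under small perturbations.

**Lemma 3.2** *There are $\psi\in C(U)$ and $\delta_0,\lambda_0>0$ with the following property. Let $\lambda\ge\lambda_0$. Suppose that $F\in C(U)$ is, up to an affine function, within $\delta_0$ of $\lambda xy+\psi$. Then $U$ has a $1$-safe dissection for $F$ of cost at most $0.995\,\lambda/(2\sqrt5)$.*

**Proof** Let $t:=1-2\delta_0\ge\frac12$ and $\psi(x,y):=-tG(nx)$, where $\delta_0$ and $n\in\mathbb N$ are chosen below. Then

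$$\lambda xy+\psi(x,y)=tF_*\big(nx,\lambda y/(tn)\big).$$

By (2), it suffices to find a $1$-safe dissection of $[0,n]\times[0,\lambda/(tn)]$ for $F_*$ with the stated cost.

Keep the triangles of $\mathcal T_*$ that lie in the interior of this box. Only $O(n+\lambda/n)$ triangles meet its boundary. Dissect the part of each of them that lies in the box into a bounded number of triangles of diameter at most $\frac12$. These are $1$-safe by (2). The total cost is at most

$$\frac{\lambda}{4.496\,t}+O(n+\lambda/n),$$

with an absolute implied constant. Since $2\sqrt5/4.496<0.9947$, we can choose $\delta_0$ small, then $n$ large, and finally $\lambda_0$ large. $\square$

### 3.2 Upper Bounds

We first show that local gains survive when the rest of the domain is filled with optimal triangles.

**Proposition 3.3** (Completion) *Let $F_k\to F$ in $C^2(D)$ and $\varepsilon_k\to0$. For each $k$, let $S_k\subset D$ be a finite union of parallelograms whose side lengths and mutual distances are at least $\sqrt{\varepsilon_k}$ and whose total perimeter is $o(\varepsilon_k^{-1/2})$. Suppose that the parallelograms have $\varepsilon_k$-safe dissections for $F_k$ of total cost $C_k$. Then*

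$$
\varepsilon_kN(F_k,\varepsilon_k)\le\varepsilon_kC_k+\int_{D\setminus S_k}\kappa(\nabla^2F)+o(1).
$$

*In particular, $\limsup_{\varepsilon\to0}\varepsilon N(F,\varepsilon)\le M(F)$ for every $F\in C^2(D)$.*

**Proof** Fix $\eta>0$. For $p\in D$ and $H=\nabla^2F(p)$, there is a triangle $T_p$ with $e(q_H,T_p)<1$ and $1/A(T_p)<\kappa(H)+\eta$. If $\det H\ne0$, this is Lemma 2.2. Otherwise, stretch a small triangle along the kernel of $H$.

By Lemma 2.4(b) and (2), the point $p$ has a neighborhood in which all translates of $\pm\sqrt{\varepsilon_k}\,T_p$ are $\varepsilon_k$-safe for $F_k$ when $k$ is large. We may assume that $1/A(T_p)<\kappa(\nabla^2F)+\eta$ on this neighborhood. By compactness, $D$ can be partitioned into finitely many boxes $D_j$, each lying in the neighborhood of some point $p_j$.

For each $j$, take the lattice triangulation of the plane by translates of $\pm\sqrt{\varepsilon_k}\,T_{p_j}$. Keep its triangles in the interior of $D_j\setminus S_k$. The total number of kept triangles is at most

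$$\varepsilon_k^{-1}\int_{D\setminus S_k}\big(\kappa(\nabla^2F)+\eta\big).$$

By the assumptions on the sides and the perimeter, $o(1/\varepsilon_k)$ lattice triangles meet the boundary of $D_j\setminus S_k$. Each of them meets a bounded number of parallelograms. Its part in $D_j\setminus S_k$ can therefore be dissected into a bounded number of triangles that are small enough to be $\varepsilon_k$-safe by (2). Every free edge of a kept triangle belongs to one of these boundary lattice triangles.

Hence the additional triangles and free edges cost $o(1/\varepsilon_k)$. Apply Lemma 2.4(a) and let $\eta\to0$. $\square$

A *scaling sequence* is a sequence of positive pairs $(\varepsilon_k,r_k)$ with $r_k\to0$ and $\lambda_k:=r_k^2/\varepsilon_k\to\infty$. We define

$$
F_{p,k}(z):=\frac{F(p+r_kz)}{\varepsilon_k},\qquad\|X\|_R:=\min_{\deg Q\le2}\ \max_{B_R}|X-Q|.
$$

Thus $\|\cdot\|_R$ is the norm of the separable Banach space $\mathcal E_R$ of continuous functions on $B_R$ modulo quadratic polynomials.

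Suppose that $\|F_{p,k}-X\|_R<\delta$, where $X$ lies in a fixed bounded subset of $C(B_R)$. Then there are a symmetric matrix $H$ and an affine function $\ell$ with

$$
|F_{p,k}-\lambda_kq_H-X-\ell|<\delta\ \text{ on }B_R,\qquad H=\nabla^2F(p)+o(1),\tag{3}
$$

where the $o(1)$ is uniform in $p$. The second statement follows by dividing the first by $\lambda_k$ and comparing with Taylor's formula.

**Proposition 3.4** (Criterion for a gain) *For every $H_0$ with $\det H_0<0$, there are $\Psi\in C_c^\infty(\mathbb R^2)$ and $\delta>0$ with the following property. Let $F\in C^2(D)$, and let $V\subset\operatorname{int}D$ be a box on which $\|\nabla^2F-H_0\|<\delta$. If a scaling sequence satisfies*

$$
\liminf_{k\to\infty}A\big(\{p\in V:\|F_{p,k}-\Psi\|_1<\delta\}\big)>0,\tag{4}
$$

*then $\limsup_k\varepsilon_kN(F,\varepsilon_k)<M(F)$. The strict inequality is achieved by triangulations of mesh size $O(r_k)$.*

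**Proof** For $H$ near $H_0$, choose a linear map $L_H$, depending continuously on $H$, such that

$$q_H(L_H(x,y))=\mu xy\qquad\text{and}\qquad L_HU\subset B_{1/2},$$

where $\mu>0$ is a small constant. Choose $\Psi$ with $|\Psi\circ L_{H_0}-\psi|<\delta_0/4$ on $U$. Then choose $\delta\le\delta_0/2$ so small that, whenever $\|H-H_0\|\le2\delta$, the map $L_H$ is defined and $|\Psi\circ L_H-\psi|<\delta_0/2$.

Let $p$ belong to the set in (4), and take $H$ from (3). For large $k$, Lemma 3.2 applies to $F_{p,k}\circ L_H$ with $\lambda=\mu\lambda_k$. The parallelogram $P:=p+r_kL_HU$ therefore has an $\varepsilon_k$-safe dissection of cost at most

$$
\frac{0.995\,\mu\lambda_k}{2\sqrt5}=\frac{0.995\,\kappa(H)A(P)}{\varepsilon_k}=\frac{0.995+o(1)}{\varepsilon_k}\int_P\kappa(\nabla^2F).
$$

Now let $p$ run through a maximal $2r_k$-separated subset of the set in (4). This gives $\Theta(r_k^{-2})$ parallelograms at mutual distances at least $r_k$. Their total perimeter is $O(1/r_k)=o(\varepsilon_k^{-1/2})$. The integral of $\kappa(\nabla^2F)$ over their union stays bounded away from zero.

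Proposition 3.3 yields the strict inequality. A fixed small $\eta$ suffices in its proof, so all triangles have diameter $O(r_k)$. $\square$

### 3.3 Lower Bounds

Long triangles cannot occur at elliptic points.

**Lemma 3.5** *Let $F\in C^2(D)$, and let $C$ be a compact set of elliptic points. Every triangle $T\subset D$ with $e(F,T)\le\varepsilon$ that contains a point $p\in C$ satisfies, uniformly as $\varepsilon\to0$,*

$$\operatorname{diam}T=O(\sqrt\varepsilon),\qquad\kappa(\nabla^2F(p))\,A(T)\le(1+o(1))\,\varepsilon.$$

**Proof** On a sufficiently short segment of length $s$ starting at $p$, the second difference of $F$ has absolute value at least a constant times $s^2$. If the segment lies in $T$, this value is at most $4\varepsilon$. This bounds the diameter. Hence $F$ differs on $T$ from its quadratic Taylor polynomial at $p$ by $o(\varepsilon)$, and Lemma 2.2 applies. $\square$

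At hyperbolic points, the possible gain is bounded as long as the graph contains no segment.

**Proposition 3.6** *If $F\in C^2(D)$ is not affine on any segment, then*

$$\liminf_{\varepsilon\to0}\varepsilon N(F,\varepsilon)\ge M^+(F)+\tfrac{\sqrt5}{4}M^-(F).$$

**Proof** By compactness, the diameters of triangles with $e(F,T)\le\varepsilon$ tend to zero uniformly. Let such a triangle contain a point $p$ of a fixed compact set of hyperbolic points. After a linear change of variables with bounded distortion, the Hessian at $p$ is that of $xy$. We may also assume that the horizontal extent $L$ of $T$ is at least its vertical extent. Then, for some $x_0$,

$$\partial_y(F-I_TF)=x-x_0+o(L)\quad\text{on }T.$$

Let $h(x)$ be the length of the vertical chord of $T$ at $x$. Integrating along this chord and using $A(T)=\frac12L\max h$, we obtain

$$h(x)\,|x-x_0|\le2\varepsilon+o(A(T)).$$

The function $h$ is concave on its support, so its integral over a subinterval is at most the length times the value at the midpoint. Applying this on both sides of $x_0$ gives $A(T)\le4\max h(x)|x-x_0|$. Hence $A(T)\le(8+o(1))\varepsilon$.

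In the original variables, this reads $\frac{\sqrt5}4\kappa(\nabla^2F(p))A(T)\le(1+o(1))\varepsilon$. Sum this bound and that of Lemma 3.5 over a triangulation, and exhaust the hyperbolic and the elliptic points by compact sets. $\square$

We now show that a cubic perturbation gives no gain, even on triangles long enough to detect it. Let $c$ be a homogeneous cubic form. We call $(H,c)$ a *regular pair* if $\det H<0$ and $q_H$ and $c$ have no common real zero other than the origin. The regular pairs form an open set.

**Lemma 3.7** *Let $\mathcal K$ be a compact set of regular pairs and let $\eta>0$. There are $R,\delta,\lambda_1>0$ with the following property. Let $(H,c)\in\mathcal K$ and $\lambda\ge\lambda_1$. Let $F$ be continuous on a box containing $B_R$ and, up to an affine function, within $\delta$ of $\lambda q_H+c$ on $B_R$. Then every $1$-triangulation for $F$ has at least*

$$(1-\eta)\,\lambda\,\kappa(H)\,A(B_R)$$

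*triangles contained in $B_R$.*

**Proof** We take $\delta\le1$. By compactness, there is $\tau>0$ such that $|q_H(v)|+|c(v)|\ge2\tau$ for all $(H,c)\in\mathcal K$ and all unit vectors $v$.

Suppose that a segment $\{z_0+tv:0\le t\le d\}$ with $|v|=1$ lies in $B_R$ and in one triangle. On this segment, $\lambda q_H+c$ is within $2$ of an affine function. Comparing coefficients gives, with an absolute constant $C_0$,

$$
|c(v)|\le C_0d^{-3},\qquad\big|\lambda q_H(v)+\tfrac12v^\top\nabla^2c(z_0)v\big|\le C_0d^{-2}.
$$

Fix $d$ with $C_0d^{-3}<\tau$. This choice does not depend on $R$. If $\lambda$ is large in terms of $R$, the second inequality gives $|q_H(v)|<\tau$, a contradiction. Therefore all triangles that meet $B_{R-d}$ are contained in $B_R$. Let $\mathcal T'$ be the set of these triangles.

We move their vertices by the quadratic map

$$\phi(z):=z+\frac1{2\lambda}H^{-1}\nabla c(z).$$

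It flattens the Hessian to first order, in the spirit of D'Azevedo's coordinate transformations [7]. An edge with vector $v$ and midpoint $m$ receives the new vector $v'=v+\frac1{2\lambda}H^{-1}\nabla^2c(m)v$. Hence

$$
\tfrac14\lambda q_H(v')=\tfrac18v^\top\big(\lambda H+\nabla^2c(m)\big)v+O_{R,\mathcal K}(1/\lambda).
$$

The first term on the right is exactly the signed interpolation error of the cubic polynomial $\lambda q_H+c$ at $m$. Its absolute value is at most $1+2\delta$. By Lemma 2.2, each moved triangle has area at most $(1+3\delta)/(\lambda\kappa(H))$ when $\lambda$ is large.

Let $\hat\phi$ be the pwl. interpolation of $\phi$ on $\mathcal T'$. It is continuous on $B_{R-d}$, and for large $\lambda$ it moves points by at most $1$. For $w\in B_{R-d-1}$, the map $z\mapsto w+z-\hat\phi(z)$ sends $B_{R-d}$ to itself and has a fixed point by Brouwer's theorem. So the moved triangles cover $B_{R-d-1}$, and

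$$|\mathcal T'|\ge\frac{\lambda\,\kappa(H)\,A(B_{R-d-1})}{1+3\delta}.$$

Choose $R$ large, $\delta$ small, and then $\lambda_1$ large. $\square$

**Proposition 3.8** (Criterion for the curvature formula) *Let $F\in C^2(D)$ and a scaling sequence be given. Assume that for each $\eta>0$ there is a compact set $\mathcal K$ of regular pairs with the following property. For all $R,\delta>0$ and all sufficiently large $k$, every hyperbolic point $p$ outside a set of area at most $\eta$ satisfies*

$$
\|F_{p,k}-c\|_R<\delta\quad\text{for some $c$ with }(\nabla^2F(p),c)\in\mathcal K.\tag{5}
$$

*Then $\varepsilon_kN(F,\varepsilon_k)\to M(F)$.*

**Proof** Given $\eta$, take $R$ and $\delta$ from Lemma 3.7, applied to a compact neighborhood of $\mathcal K$ within the regular pairs. For an optimal $\varepsilon_k$-triangulation, let $n_k(p)$ be the number of triangles contained in $p+B_{Rr_k}$. By (3) and Lemma 3.7,

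$$
\frac{\varepsilon_k\,n_k(p)}{A(B_{Rr_k})}\ge(1-\eta-o(1))\,\kappa(\nabla^2F(p))
$$

holds uniformly at the points satisfying (5). Since $\sqrt{\varepsilon_k}=o(r_k)$, Lemma 3.5 gives the same bound on every compact set of interior elliptic points.

Each triangle is counted for a set of points $p$ of area at most $A(B_{Rr_k})$. The integral of the left side over $p$ is therefore at most $\varepsilon_kN(F,\varepsilon_k)$. Letting $k\to\infty$ and then $\eta\to0$ proves the lower bound. The upper bound is Proposition 3.3. $\square$

**Corollary 3.9** *Let $F\in C^2(D)$ have a Lipschitz Hessian, and let $c_p$ be its cubic Taylor form, which exists for almost every $p$. If $(\nabla^2F(p),c_p)$ is regular at almost every hyperbolic point, then (1) holds.*

**Proof** Take any sequence $\varepsilon_k\to0$ and put $r_k:=\varepsilon_k^{1/3}$. By Rademacher's theorem, $\|F_{p,k}-c_p\|_R\to0$ almost everywhere, and hence in measure. The regular pairs are exhausted by compact sets, so Proposition 3.8 applies. $\square$

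Let $\operatorname{Res}_F(p)$ be the resultant of the quadratic and the cubic Taylor form of $F$ at $p$. It is a nonzero polynomial in the second and third derivatives. The regularity assumption of Corollary 3.9 holds whenever $\operatorname{Res}_F\ne0$ almost everywhere.

### 3.4 The Threshold for Gaussian Fields

Let $Z$ be a centered stationary Gaussian field on $\mathbb R^2$. We say that $Z$ is of *Matérn type with smoothness $\nu$* if it has a spectral density that is bounded above and below by positive multiples of $(1+|\xi|)^{-2\nu-2}$. This includes the Matérn kernels [14, Sect. 4.2]. By Kolmogorov's criterion, $Z$ has $C^2$ samples if $\nu>2$ and $C^3$ samples if $\nu>3$.

We consider $F=F_0+Z$ with a deterministic $F_0\in C^\infty(\mathbb R^2)$, for example $F_0=xy$. The standard facts (G1)–(G3) used below are stated in Appendix A.

For $2<\nu\le3$, we use the scaling sequence

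$$
r_k:=e^{-\sqrt k},\qquad\varepsilon_k:=\begin{cases}r_k^\nu,&\nu<3,\\ r_k^3\sqrt{\log(1/r_k)},&\nu=3.\end{cases}
$$

In both cases $r_k^3/\varepsilon_k=O(k^{-1/4})$ and $\varepsilon_{k+1}/\varepsilon_k\to1$. Since $N$ is monotone in $\varepsilon$, the upper and lower limits of $\varepsilon N(F,\varepsilon)$ can be computed along this sequence.

**Lemma 3.10** *Let $2<\nu\le3$, let $V\subset\operatorname{int}D$ be a box, and let $\Phi\colon\mathcal E_R\to[0,1]$ be Lipschitz. Then, almost surely,*

$$
\frac1{A(V)}\int_V\Phi(F_{p,k})\,dp-\mathbb E\,\Phi(Z_{0,k})\longrightarrow0 .
$$

**Proof** The contribution of $F_0$ to $F_{p,k}$ has norm $O(r_k^3/\varepsilon_k)$, so we may assume $F=Z$. Let $W_k(Z)$ denote the average over $V$. By stationarity, its mean is $\mathbb E\,\Phi(Z_{0,k})$.

Let $h$ belong to the Cameron–Martin space $\mathcal H=H^{\nu+1}(\mathbb R^2)$, which embeds in $H^3(\mathbb R^2)$. The Bramble–Hilbert lemma and the Sobolev embedding give

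$$\|h_{p,k}\|_R\le C\,\varepsilon_k^{-1}r_k^2\,\|\nabla^3h\|_{L^2(p+B_{Rr_k})}.$$

Integrating over $p$ and using the Cauchy–Schwarz inequality, we obtain

$$
|W_k(Z+h)-W_k(Z)|\le C'\varepsilon_k^{-1}r_k^3\,\|\nabla^3h\|_{L^2(\mathbb R^2)}\le C''k^{-1/4}\|h\|_{\mathcal H}.
$$

By (G1), a deviation of $W_k$ from its mean by more than $t$ has probability at most $2\exp(-t^2\sqrt k/(2C''^2))$. This is summable in $k$, and the Borel–Cantelli lemma applies. $\square$

**Theorem 3.11** (Gaussian threshold) *Let $F=F_0+Z$, where $F_0$ is smooth and $Z$ is of Matérn type with smoothness $\nu>2$.*

*(a) If $\nu<3$, then almost surely on the event that $F$ has a hyperbolic point in $D$,*

$$\limsup_{\varepsilon\to0}\varepsilon N(F,\varepsilon)<M(F).$$

*The strict inequality is achieved by triangulations of mesh size $O(\varepsilon^{1/\nu})$.*

*(b) If $\nu\ge3$, then (1) holds almost surely.*

**Proof** **Case $2<\nu<3$:** We first show that, for all $\Psi\in C_c^\infty(\mathbb R^2)$ and $\delta>0$,

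$$
\liminf_{k\to\infty}\mathbb P\big(\|Z_{0,k}-\Psi\|_1<\delta\big)>0.\tag{6}
$$

The bound on the spectral density gives $\mathbb E\|\nabla^2Z(z)-\nabla^2Z(0)\|^2\le C|z|^{2\nu-4}$. After subtracting its quadratic Taylor polynomial, $Z_{0,k}$ therefore has second derivatives whose expected $L^2(B_1)$ norm is bounded in $k$. Since $H^2(B_1)$ embeds compactly in $C(B_1)$, the laws of $Z_{0,k}$ in $\mathcal E_1$ are tight. By (G3), every weak limit gives positive mass to the open $\delta$-ball about zero. This proves (6) for $\Psi=0$.

For general $\Psi$, put $h_k:=r_k^\nu\Psi(\cdot/r_k)$. Then

$$\|h_k\|_{\mathcal H}^2\le C\int|\hat\Psi(\xi)|^2(r_k+|\xi|)^{2\nu+2}\,d\xi$$

is bounded in $k$. Adding $h_k$ to $Z$ adds $\Psi$ to $Z_{0,k}$, so (G2) gives (6).

For each $H_0$ with $\det H_0<0$, take $\Psi$ and $\delta$ from Proposition 3.4, and put

$$\Phi(X):=\max\{0,\,1-\|X-\Psi\|_1/\delta\}.$$

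By (6), we have $\liminf_k\mathbb E\,\Phi(Z_{0,k})>0$. Countably many of the balls $\|H-H_0\|<\delta$ cover all matrices with negative determinant. By Lemma 3.10, condition (4) holds almost surely for all these $H_0$ and all rational boxes $V\subset\operatorname{int}D$ simultaneously.

If $F$ has a hyperbolic point, then $\|\nabla^2F-H_0\|<\delta$ on $V$ for one such pair $(H_0,V)$. Proposition 3.4 now proves (a).

**Case $\nu>3$:** The spectral density is positive, so the second and third derivatives of $F$ at any fixed point form a nondegenerate Gaussian vector. Hence $\operatorname{Res}_F(p)\ne0$ almost surely for each $p$. By Fubini's theorem, Corollary 3.9 applies almost surely.

**Case $\nu=3$:** Split $Z=Z'+Z''$ into the parts with frequencies $|\xi|\le1/r_k$ and $|\xi|>1/r_k$. Let $c_k$ be the cubic Taylor form of $\varepsilon_k^{-1}Z'(r_k\,\cdot)$ at the origin. For homogeneous cubic polynomials $P$ of unit norm, we have

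$$\int_{|\xi|\le1/r_k}P(\xi)^2(1+|\xi|)^{-8}\,d\xi\asymp\log(1/r_k).$$

Thus $c_k$ is a centered Gaussian cubic form whose covariance eigenvalues stay between two positive constants.

The derivatives of orders $4,5,6$ of $Z'(r_k\,\cdot)$ have variance $O(r_k^6)$. So do the derivatives of orders $0,1,2$ of $Z''(r_k\,\cdot)$. Taylor's formula and the embedding $H^2\subset C^0$ give, for each $R$,

$$
\mathbb E\|Z_{0,k}-c_k\|_R=O(r_k^3/\varepsilon_k)\longrightarrow0.\tag{7}
$$

Fix $\eta>0$ and a matrix $H_0$ with $\det H_0<0$. The forms $c$ for which $(H_0,c)$ is not regular lie in two hyperplanes. Hence there is a compact set $\mathcal C$ avoiding these hyperplanes such that $\mathbb P(c_k\in\mathcal C)\ge1-\eta$ for all large $k$. There is also a compact neighborhood $\mathcal N$ of $H_0$ such that $\mathcal N\times\mathcal C$ consists of regular pairs.

Apply Lemma 3.10 and (7) to $\Phi(X):=\max\{0,1-\operatorname{dist}_{\mathcal E_R}(X,\mathcal C)/\delta\}$. Almost surely, for large $k$,

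$$
A\big(\{p\in V:\operatorname{dist}_{\mathcal E_R}(F_{p,k},\mathcal C)<\delta\}\big)\ge(1-2\eta)A(V).\tag{8}
$$

For each rational $\eta$, select countably many $H_0$ such that the interiors of the sets $\mathcal N$ cover all matrices with negative determinant. Almost surely, (8) holds eventually for each of these choices, all rational $R$ and $\delta$, and all rational boxes $V$.

For such a sample, cover the hyperbolic points, up to area $\eta$, by finitely many non-overlapping rational boxes, on each of which $\nabla^2F$ stays in one set $\mathcal N$. Let $\mathcal K$ be the union of the corresponding sets $\mathcal N\times\mathcal C$. By (8), condition (5) holds outside a set of area at most $\eta(1+2A(D))$. Proposition 3.8 completes the proof. $\square$

As $\nu$ may be arbitrarily close to $2$, part (a) shows that the mesh size $O(\varepsilon^{1/2})$ in the known lower bound cannot be replaced by $O(\varepsilon^\beta)$ for any $\beta<\frac12$.

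### 3.5 The Threshold for Typical Functions

A property of the elements of a complete metric space is *typical* if it holds on a countable intersection of dense open sets. For $0\le\alpha<1$, let $X_\alpha$ be the closure of $C^\infty(D)$ in $C^{2,\alpha}(D)$. This is the little Hölder space, and $X_0=C^2(D)$. Polynomials are dense in $X_\alpha$, in $C^3(D)$ and in $C^\infty(D)$.

By (2), we have

$$
N\big(\tilde F,\ \varepsilon+2\|F-\tilde F\|_\infty\big)\le N(F,\varepsilon).\tag{9}
$$

Consequently, if $J$ is a continuous functional on $C^2(D)$, the condition "$\varepsilon N(F,\varepsilon)<J(F)$ for some $\varepsilon<1/j$" defines an open set. The same is true with the inequality $\varepsilon N(F,\varepsilon)>J(F)$.

**Theorem 3.12** (Typical functions)

*(a) Let $0\le\alpha<1$. A typical $F\in X_\alpha$ satisfies $\limsup_{\varepsilon\to0}\varepsilon N(F,\varepsilon)=M(F)$ and*

$$
M^+(F)+\tfrac{\sqrt5}4M^-(F)\le\liminf_{\varepsilon\to0}\varepsilon N(F,\varepsilon)\le M^+(F)+0.995\,M^-(F).
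$$

*In particular, the limit does not exist if $F$ has a hyperbolic point.*

*(b) A typical $F\in C^3(D)$ satisfies (1).*

**Proof** For a polynomial $F$, the function $\operatorname{Res}_F$ is a polynomial. An arbitrarily small change of the terms of degree at most three makes it nonzero at one point, and thus almost everywhere. The sets $\{F:A(\{\operatorname{Res}_F=0\})<1/j\}$ are therefore dense in $C^3(D)$, and they are open. Corollary 3.9 proves (b).

The same polynomials show that the open sets

$$\{F\in X_\alpha:\ \varepsilon N(F,\varepsilon)>M(F)-1/j\text{ for some }\varepsilon<1/j\}$$

are dense. Together with Proposition 3.3, this gives the upper limit in (a).

The functions that are affine on some segment of length $1/j$ form a closed set. It is nowhere dense: after adding a small multiple of a high power of $x^2+y^2$, a polynomial is not affine on any line. Hence Proposition 3.6 applies to a typical $F$.

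It remains to show that the open sets

$$O_j:=\{F\in X_\alpha:\ \varepsilon N(F,\varepsilon)<M^+(F)+0.995\,M^-(F)+1/j\text{ for some }\varepsilon<1/j\}$$

are dense. Start with a polynomial, fix a small $\eta>0$, and partition $D$ into $n^2$ congruent boxes similar to $D$. In each box, use a cutoff function supported in its interior to replace the polynomial by its quadratic Taylor polynomial on a concentric box of relative area $1-\eta$.

For fixed $\eta$, the change is $O(1/n)$ in $C^2$ and $O(1)$ in $C^3$. It is therefore $O(n^{\alpha-1})$ in $X_\alpha$. Call the resulting smooth function $F$.

In every inner box whose constant Hessian $H$ has negative determinant, take a linear map $L$ with $q_H\circ L=xy$. Choose finitely many disjoint parallelograms $p+rLU$ in this box that cover all but a fraction $\eta$ of it. Choose $\Psi\in C^\infty(D)$ with

$$|\Psi(p+rLz)-\psi(z)|\le\delta_0\qquad(z\in U)$$

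for all these parallelograms.

As $\varepsilon\to0$, the functions $F+\varepsilon\Psi$ tend to $F$ in $C^\infty(D)$. Lemma 3.2 applies on each parallelogram with $\lambda=r^2/\varepsilon$. Proposition 3.3 then gives

$$\varepsilon N(F+\varepsilon\Psi,\varepsilon)\le M^+(F)+0.995\,M^-(F)+O(\eta)+o(1).$$

For $n$ large, the constant in $O(\eta)$ depends only on $D$ and the initial polynomial. Choosing $\eta$ small, then $n$ large, then $\varepsilon$ small, we find elements of $O_j$ arbitrarily close to that polynomial. $\square$

Finally, part (b) cannot be extended from typical functions to all smooth ones.

**Theorem 3.13** (A smooth counterexample) *Every neighborhood of $xy$ in $C^\infty(D)$ contains a function $F$ that has $\det\nabla^2F<0$ on $D$, is not affine on any segment, and satisfies*

$$
\liminf_{\varepsilon\to0}\varepsilon N(F,\varepsilon)\le0.996\,\frac{A(D)}{2\sqrt5},\qquad\limsup_{\varepsilon\to0}\varepsilon N(F,\varepsilon)\ge0.998\,\frac{A(D)}{2\sqrt5}.
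$$

**Proof** Let $C\subset\operatorname{int}D$ be a product of two Cantor sets with $A(C)>0.999\,A(D)$. Let $Y_0$ be the algebra of smooth functions on $D$ that are locally constant on some neighborhood of $C$. Smooth steps placed in the gaps of the Cantor sets separate the points of $D$. By the Stone–Weierstrass theorem, $Y_0$ is dense in $C(D)$.

Let $Y$ be the closure of $Y_0$ in the Fréchet space $C^\infty(D)$. Let $\mathcal W$ be the set of those $F\in xy+Y$ that lie in the interior of the given neighborhood and satisfy, on $D$,

$$\det\nabla^2F<0\qquad\text{and}\qquad\kappa(\nabla^2F)<\frac{1.1}{2\sqrt5}.$$

This is a nonempty open subset of $xy+Y$. By Baire's theorem and (9), it suffices to show that every $F\in\mathcal W\cap(xy+Y_0)$ can be approximated in $xy+Y$ by functions with each of the following three open properties. We use that $F-xy$ is locally constant on an open set $\Omega$ with $C\subset\Omega\subset D$.

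**Few triangles for some $\varepsilon<1/j$:** Choose finitely many disjoint squares $p+rU\subset\Omega$ of total area above $0.999\,A(D)$. Choose $\Psi\in Y_0$ with $|\Psi(p+rz)-\psi(z)|\le\delta_0$ on each of them. By Lemma 3.2 and Proposition 3.3, for small $\varepsilon$,

$$
\varepsilon N(F+\varepsilon\Psi,\varepsilon)\le(0.995\cdot0.999+1.1\cdot0.001)\frac{A(D)}{2\sqrt5}+o(1)<0.996\,\frac{A(D)}{2\sqrt5}.
$$

**Many triangles for some $\varepsilon<1/j$:** The Hessian of $xy$ and the form $c=x^3+y^3$ are a regular pair. Take $R$ and $\delta$ from Lemma 3.7 with $\eta=0.001$. Choose finitely many disjoint discs $p_i+r_iB_R\subset\Omega$ of total area above $0.999\,A(D)$. Choose $\Psi\in Y_0$ with $|\Psi(p_i+r_iz)-c(z)|\le\delta$ for all $z\in B_R$ and all $i$. For small $\varepsilon$, Lemma 3.7 with $\lambda=r_i^2/\varepsilon$ gives

$$\varepsilon N(F+\varepsilon\Psi,\varepsilon)\ge0.999^2\,\frac{A(D)}{2\sqrt5}>0.998\,\frac{A(D)}{2\sqrt5}.$$

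**Not affine on any segment of length $1/j$:** Since $C$ contains no segment, compactness gives $\tau>0$ such that every segment of length $1/j$ in $D$ has a point at distance at least $\tau$ from $C$. Let $\chi$ be smooth, equal to $0$ near $C$, and equal to $1$ outside the $\tau/2$-neighborhood of $C$. Let $P$ be a polynomial close to $F$ in $C^\infty(D)$ that is not affine on any line. Then $F+\chi\cdot(P-F)$ lies in $xy+Y_0$, is close to $F$, and has the required property. $\square$

## 4 Conclusion

The area $2\sqrt5\,\varepsilon$ of the optimal triangle for $xy$ does not give an asymptotic lower bound for general saddle functions. It gives the correct constant for Gaussian fields of Matérn type with $\nu\ge3$ and for typical $C^3$ functions. Below three derivatives, long triangles do strictly better: at all small accuracies for the Gaussian fields, and along a sequence of accuracies for typical functions.

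Two questions remain open. First, we do not know the best factor by which the hyperbolic term $M^-$ can be reduced for $C^2$ functions whose graphs contain no segment. Our results place it between $\sqrt5/4$ and $0.995$. Second, we do not know whether $\varepsilon N(F,\varepsilon)$ converges almost surely when $2<\nu<3$.

## Appendix A: Facts on Gaussian Measures

We regard $Z$ as a Gaussian random element of $C(\mathbb R^2)$. If $S$ is its spectral density, the Cameron–Martin space $\mathcal H$ has squared norm proportional to $\int|\hat h|^2/S$. For a field of Matérn type, $\mathcal H$ is thus $H^{\nu+1}(\mathbb R^2)$ with an equivalent norm. We use the following standard results; see [4, 11], and [5] for the Sobolev estimates in Sect. 3.4.

**(G1)** If $W$ is bounded and measurable with $|W(z+h)-W(z)|\le L\|h\|_{\mathcal H}$ for all $z$ and all $h\in\mathcal H$, then

$$\mathbb P\big(|W(Z)-\mathbb EW(Z)|>t\big)\le2e^{-t^2/(2L^2)}.$$

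**(G2)** If $B=-B$ is a Borel set and $h\in\mathcal H$, then

$$\mathbb P(Z\in B+h)\ge e^{-\|h\|_{\mathcal H}^2/2}\,\mathbb P(Z\in B).$$

**(G3)** On a separable Banach space, a weak limit of centered Gaussian measures is centered Gaussian. Every such measure gives positive mass to each open ball about the origin.

## References

1. Atariah, D., Rote, G., Wintraecken, M.: Optimal triangulation of saddle surfaces. *Beitr. Algebra Geom.* **59**(1), 113–126 (2018)
2. Babenko, V., Babenko, Y., Ligun, A., Shumeiko, A.: On asymptotical behavior of the optimal linear spline interpolation error of $C^2$ functions. *East J. Approx.* **12**(1), 71–101 (2006)
3. Bärmann, A., Burlacu, R., Hager, L., Kutzer, K.: An approximation algorithm for optimal piecewise linear interpolations of bounded variable products. *J. Optim. Theory Appl.* **199**, 569–599 (2023)
4. Bogachev, V.I.: *Gaussian Measures*. American Mathematical Society, Providence (1998)
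5. Brenner, S.C., Scott, L.R.: *The Mathematical Theory of Finite Element Methods*, 3rd edn. Springer, New York (2008)
6. Burlacu, R., Hager, L., Hildebrand, R.: Optimal triangulations for piecewise linear approximations of non-convex variable products. arXiv:2604.04026 (2026)
7. D'Azevedo, E.F.: Optimal triangular mesh generation by coordinate transformation. *SIAM J. Sci. Stat. Comput.* **12**(4), 755–786 (1991)
8. Fejes Tóth, L.: *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, Berlin (1953)
9. Gruber, P.M.: Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.* **5**, 281–297 (1993)
10. Gruber, P.M., Kenderov, P.: Approximation of convex bodies by polytopes. *Rend. Circ. Mat. Palermo* **31**, 195–225 (1982)
11. Ledoux, M.: *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence (2001)
12. Mirebeau, J.-M.: Optimal meshes for finite elements of arbitrary order. *Constr. Approx.* **32**, 339–383 (2010); arXiv:1101.0612
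13. Pottmann, H., Krasauskas, R., Hamann, B., Joy, K., Seibold, W.: On piecewise linear approximation of quadratic functions. *J. Geom. Graph.* **4**(1), 31–53 (2000)
14. Rasmussen, C.E., Williams, C.K.I.: *Gaussian Processes for Machine Learning*. MIT Press, Cambridge (2006)
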